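# How Many Answers Does Ability Discovery Need? Nearly Tight Query Bounds for Consistent Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ability discovery asks for a ranking of $m$ users from their answers to $n$ multiple-choice items with $k$ options, without an answer key. Chen, Mitra, Ravi, and Gatterbauer proved that their method HITSnDIFFs is exact when the responses have a unique ordering with the *Consecutive Ones Property* (C1P). It reads all $mn$ responses, as do the classical C1P algorithms. We determine, up to logarithmic factors, how many responses must be read in this noise-free setting when users answer every item they are asked.

Every adaptive randomized algorithm needs $\Omega(nk\log(m/k))$ responses, even if it has the key (for $m\ge 32k$ and $n\ge m/(k-1)+2$). Without the key, an expected $O(n\log m)$ responses suffice for fixed $k$, and $O(nk\log^8(mn))$ suffice for all $k$. Uniqueness makes an exponential difference. If we know only that a C1P ordering exists and that no two users answer identically, then $\Omega(n\min\{m,k2^k\})$ responses are necessary (for $m,k\ge5$ and $n\ge2m$), and $O(nk^22^k\log m)$ suffice.

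## I. Introduction

**Motivation.** In crowdsourcing, collecting a response usually costs far more than processing it.

*Example 1 (Screening annotators).* A lab wants to rank its applicants using a bank of multiple-choice questions for which it has no key. It pays for each answer and can choose whom to ask next. Suppose that the applicants are perfectly consistent, so a better applicant never picks a worse option. Must the lab put every question to every applicant?

**Connection to HITSnDIFFs.** Chen et al. [1] introduced ability discovery and identified consistent responses with the C1P. Their method HITSnDIFFs (HnD) recovers the C1P ordering when it is unique, and spends $O(mn)$ time per iteration. We ask how far the number $mn$ of responses can be reduced, by any method, while keeping this exactness guarantee.

**Assumptions.** Responses are consistent and free of noise. Except in Theorem 4, users answer every item they are asked. A ranking and its reverse count as the same. We measure the number of responses read; our algorithms also run in expected polynomial time.

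**Our approach.** The lower bounds hide a few informative answers among many similar ones. The algorithms infer an answer whenever a user lies between two users who agree. Their main obstacle is that they do not know which users lie at the *ends* of a group. With $k$ options, $2^{k-1}$ users can be candidates for an end. We show that checking exponentially many candidates is unavoidable in general, and that uniqueness removes this cost.

**Contributions.**

(1) For matrices with a unique C1P ordering, we prove a lower bound of $\Omega(nk\log(m/k))$ for adaptive algorithms and $\Omega(mn)$ for non-adaptive ones. Both hold for $m\ge32k$ and $n\ge m/(k-1)+2$.

(2) We match the adaptive bound up to a constant factor for every fixed $k$, and up to a factor polylogarithmic in $mn$ for all $k$. Our algorithms never err and reconstruct the entire response matrix.

(3) When uniqueness is weakened to distinct rows, we show that the cost per item grows like $2^k$ until it reaches $\Omega(m)$ (for $m,k\ge5$ and $n\ge2m$). For $k=\lceil\log m\rceil$ and $n=2m$, the cost is $O(m\log^9m)$ with uniqueness and $\Omega(m^2)$ without it.

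**Outline.** Section II defines the problem. Section III gives the lower bounds and Section IV the algorithms. Section V discusses further related work, and Section VI concludes. Appendix B contains complete proofs.

## II. Formal setup

### A. Problem formulation

Let $U$ be a set of $m\ge3$ users, and let $k\ge2$. The response matrix $M$ holds the answer $M[u,i]\in[k]$ of user $u$ to item $i\in[n]$. A *block* is the set of all users who give one particular answer to one item. Logarithms have base 2, and $\Lambda=\log(mn)$.

**Definition 1 (Consistent and rigid matrices).** An order of the users is *valid* if every block is an interval in it. The matrix is *consistent* if it has a valid order, and *rigid* if that order is unique up to reversal.

**Definition 2 (Cost).** A *query* reveals one entry of $M$. A randomized algorithm *ranks* a class of matrices if, on each of them, it returns a valid order with probability at least $2/3$. Its *cost* is its largest expected number of queries on the class.

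For the analysis we fix one valid order and call it the *true order*. Intervals refer to this order unless we say otherwise. The *hull* of a set is the smallest interval containing it. An item that is constant on a set is constant on its hull.

An item has a *cut* between two adjacent users who answer it differently. Let $c_i(B)$ be the number of cuts of item $i$ inside an interval $B$, and let $c(B)=\sum_i c_i(B)$. Over disjoint intervals, the values $c(B)$ sum to at most $n(k-1)$.

A rigid matrix has distinct rows, since otherwise two adjacent users could be swapped. Distinct rows imply $m-1\le n(k-1)$, and hence $m\le nk$.

### B. Relation to PQ-trees

A family $\mathcal F$ of sets *admits* an order if all its members are intervals in that order. Booth and Lueker [2] showed that the admitted orders, if there are any, are exactly the leaf orders of a *PQ-tree* computable in linear time. A P-node has at least two children, which may be permuted freely. A Q-node has at least three children, whose order may only be reversed. "Node" always means internal node, and we identify a node with its set of leaves.

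Two sets *overlap* if they intersect and neither contains the other. A set of at least two users is *free* if no member of $\mathcal F$ overlaps it. Enlarging $\mathcal F$ creates no new free sets. The following fact is standard (see, e.g., [3]).

**Lemma 1 (Free sets).** *The free sets are exactly the nodes and the unions of two or more children of a P-node.*

We need two more notions.

- A *run* is a maximal sequence of consecutive leaf children of a Q-node, or a single leaf child of a P-node. The first and last users of a run are *loose*. In every admitted order, a run appears consecutively, forwards or backwards. Every free set is a union of runs. So if a free set is an interval of an admitted order, then its ends and their outside neighbors are loose.
- The *pins* consist of one leaf from each Q-node that has only leaf children, and all leaf children of each P-node that has at least two of them. By Lemma 1, every free set contains a pin.

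**State of the art.** The algorithms of Booth and Lueker [2], of Atkins, Boman, and Hendrickson [4], and HnD [1] read the entire matrix. The case $k=2$ with a known key is *bipartite sorting* [5], which generalizes the nuts-and-bolts problem [6]. We are not aware of earlier query bounds for items with several unordered options.

## III. Lower bounds

### A. Rigid matrices

**Theorem 1 (Adaptive algorithms).** *Let $m\ge32k$ and $n\ge m/(k-1)+2$. Ranking rigid matrices has cost $\Omega(nk\log(m/k))$, even if the options of every item are numbered from worst to best.*

Rigid matrices require $n\ge(m-1)/(k-1)$, so the condition on $n$ excludes at most three feasible values.

**Proof sketch.** The order is known except within $\Theta(m)$ pairs of users. Each pair is separated by one cut, hidden among $\Theta(nk)$ cuts. An algorithm must locate a constant fraction of all cuts to find the useful ones. Locating a cut takes $\Omega(\log(m/k))$ queries on average.

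**Theorem 2 (Non-adaptive algorithms).** *Under the same conditions, an algorithm that chooses all its queries in advance has cost at least $mn/48$. If each entry is instead observed independently with probability $p$, then every algorithm succeeds with probability at most $\exp(-(1-p)^2m/8)$ on some rigid matrix.*

### B. Weaker promises

**Theorem 3 (Without uniqueness).** *Let $m,k\ge5$ and $n\ge2m$. Ranking consistent matrices with distinct rows has cost $\Omega(n\min\{m,k2^k\})$.*

**Proof sketch.** Items with $k$ options can distinguish all leaves of a binary tree of depth $k-3$ while allowing any leaf to come last. We put up to $k-1$ such trees in a row. One hidden answer then forces a particular leaf to an end of its tree.

The main theorem of [1] also covers matrices with skipped items, provided that all users answer equally many. In that generality, only a constant factor can be saved.

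**Theorem 4 (With skipped items).** *Let $m\ge4$ and $n\ge2m$, and allow a query to return "no answer." Ranking has cost $\Omega(mn)$ even if the valid order is unique up to reversal and every user answers exactly two items.*

## IV. A family of adaptive algorithms

### A. Distinct rows: "Insert"

A user $u\in S$ is *exposed* on item $i$ in $S$ if some valid order of the submatrix on $S$ puts $u$ at an end of its block $X$ for that item. To test this, add $X\setminus\{u\}$ to the blocks and check the C1P. An exposed user stays exposed when other users are removed.

**Lemma 2 (Exposed users).** *In a consistent matrix with distinct rows, at most $\kappa=k2^{k-1}$ users are exposed on each item.*

**Algorithm 1 (Insert).** Process the users in random order, and read the first row in full. For each later user $x$, let $S$ be the set of earlier users and set $K=S$. A query to $x$ is a *match* if its answer occurs in $K$. After a match, keep in $K$ only the users who gave that answer.

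1. While $|K|>\kappa$, query an item on which no answer occurs more than $\lceil|K|/2\rceil$ times in $K$. After a mismatch, keep only the users exposed on this item in $S$.
2. While some unqueried item is not constant on $K$, query it.
3. Query every item on which some member of $K$ is exposed in $S$. Copy all remaining answers from $K$.

Ties are broken by item index.

**Theorem 5.** *Insert reconstructs every consistent matrix with distinct rows, using $O(nk^22^k\log m)$ queries in expectation.*

Together with Theorem 1, this gives $\Theta(n\log m)$ for fixed $k$. To remove the factor $2^k$, Theorem 3 shows that we must use rigidity.

### B. Approximate reconstruction: "Split"

**Algorithm 2 (Split$(B,A)$).** The input is an interval $B$, called a *cell*, and a set $A$ of items. The first call is Split$(U,[n])$.

1. Choose a nonempty sample $R(B)\subseteq B$ and query it on all of $A$.
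2. For every item that is constant on $R(B)$, assign that answer to all of $B$. Let $A'$ be the set of the other items. Stop if $A'$ is empty.
3. Draw a *pivot* uniformly from $A'$ and query it on all of $B$. Call Split$(B',A')$ on each of its answer classes $B'$.

The assigned answers form a matrix $\hat M$.

**Lemma 3 (Split).** *Let $M$ be consistent with distinct rows. For any sampling rule with $|R(B)|\le\rho$:*

*(a) Every block of $\hat M$ is an interval.*

*(b) Row $x$ of $\hat M$ is correct if $x$ lies in the hull of $R(B)$ for every cell $B\ni x$.*

*(c) The number $D$ of recursion levels satisfies $\mathbb E D\le c_0\Lambda$, for an absolute constant $c_0\ge1$.*

*(d) The expected number of queries is $O(\rho nk\Lambda)$.*

**Lemma 4 (Most rows).** *For such a matrix, any $Y\subseteq U$, and any $0<\varepsilon<1$, an expected $O(nk\Lambda^2/\varepsilon)$ queries yield rows for $Y$ of which at most $\varepsilon|Y|$ are wrong in expectation.*

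### C. Finding the ends of a cell: "Straighten"

Split makes no error in a cell whose two ends are sampled. The next procedure finds a short list of candidates for the ends. It may query entries directly, and it may also *request* whole rows, which can be supplied incorrectly.

**Lemma 5 (Straighten).** *Let $M$ be rigid, and let $\mathcal F$ be a family of intervals with pin set $Z$. Let $B$ be an interval with $w=|Z\cap B|$. There is a procedure that partitions $B$ into at most $\max\{2,9w\}$ sequences and has the following properties.*

*(a) Whatever rows are supplied, it requests at most $48w\ln m$ batches of at most $w+1$ rows. It makes $O(w^2(c(B)+|B|)\log m)$ direct queries.*

*(b) If all supplied rows are correct, every sequence lists an interval of the true order, forwards or backwards.*

**Proof sketch.** A PQ-tree with few pins and many runs has a long chain of nested nodes. An item with a cut deep in the chain either has many cuts, which pay for reading it, or overlaps many of the nodes. If no block overlaps a lowest node, rigidity forces that node to an end of $B$. This also eliminates many nodes.

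### D. Our algorithm for rigid matrices

Set $L=\lceil96c_0\Lambda\rceil$ and $\varepsilon=1/(768(L+2)^2\ln m)$.

**Algorithm 3.** Start with $\mathcal F=\emptyset$. While the pin set $Z$ of $\mathcal F$ has more than $L$ members, perform the following *round*.

1. Start Split$(U,[n])$. Call a cell *big* if it contains more than $L$ pins. In a big cell, sample $L$ pins uniformly without replacement. Postpone the children of big cells that are not themselves big. These *small roots* are disjoint.
2. Run Straighten on all small roots in parallel. For each $j$, serve their $j$-th batches together by one fresh call to Lemma 4 with parameter $\varepsilon$.
3. Finish Split. In a cell inside a small root, sample its first and last member in each sequence of that root.
4. Add all blocks of $\hat M$ to $\mathcal F$.

Once $|Z|\le L$, run Straighten on $U$ and read the requested rows directly. Then run Split with the sampling rule of step 3, and return $\hat M$.

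**Theorem 6.** *Algorithm 3 reconstructs every rigid matrix, using $O(nk\log^8(mn))$ queries in expectation.*

**Proof sketch.** Even an incorrect $\hat M$ yields only true intervals. By rigidity, an interval can remain free only next to a wrong row or an end of the order. Wrong rows lie in a few intervals with few pins, so each round halves the expected number of pins.

### E. Complexity comparison

Each lower bound below holds in the parameter range of its theorem.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Rigid, fixed $k$ | $\Omega(n\log m)$ | $O(n\log m)$ |
| Rigid, any $k$ | $\Omega(nk\log(m/k))$ | $O(nk\log^8(mn))$ |
| Consistent, distinct rows | $\Omega(n\min\{m,k2^k\})$ | $O(nk^22^k\log m)$ |
| Rigid, non-adaptive | $\Omega(mn)$ | $mn$ |
| Unique order, skipped items | $\Omega(mn)$ | $mn$ |

Once the matrix is reconstructed, [2] returns a valid order without further queries.

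## V. Additional Related Work

**Nuts and bolts.** When users and keyed binary items alternate in the hidden order, $O(n\log n)$ comparisons suffice [5], [6]. Goswami and Jacob [5] give a nearly instance-optimal algorithm for general bipartite sorting. Their hard instance with one hidden inversion is the closest precursor of Theorem 3. It has many identical rows, whereas ours has none.

**Preference elicitation.** Dey and Misra [7] elicit single-crossing profiles, with the order of the voters known or unknown. Their halving search among previously learned votes is the idea behind step 1 of Insert. Our proof of Theorem 5 also uses backwards analysis [8].

**Active seriation.** Cheshire and Issartel [9] query noisy similarities between pairs of objects. Our queries reveal single responses, and computing one exact similarity directly would take $2n$ of them.

## VI. Conclusions

For rigid matrices in the range of Theorem 1, exact ability discovery needs $nk$ responses up to logarithmic factors. In the worst case, an answer key saves at most those factors. Giving up adaptivity raises the cost to $\Omega(mn)$, and giving up uniqueness makes it exponential in $k$. We have not determined the exact logarithmic factor for growing $k$, and our algorithms do not handle noise.

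## Appendix A. Nomenclature

| Symbol | Meaning |
|---|---|
| $m,n,k$ | numbers of users, items, and options |
| $\Lambda$ | $\log(mn)$ |
| $M,\hat M$ | true matrix and output of Split |
| $c_i(B),c(B)$ | cuts inside $B$, of item $i$ and of all items |
| $\kappa$ | $k2^{k-1}$ |
| $\mathcal F,Z$ | family of known intervals and its pins |
| $R(B),D$ | sample of cell $B$ and number of levels of Split |

## Appendix B. Proofs

### A. Lower bounds

**Proof of Theorem 1.** Let $r=k-1$, $q=\lfloor m/(2r)\rfloor\ge16$, and $g=\lfloor(n-q-2)/q\rfloor\ge1$. Then $rq\ge m/4$ and $gq\ge n/4$.

*The instance.* Arrange the users in a fixed sequence of *units*: first $rq$ pairs, then the remaining fewer than $2r$ users singly. Divide the pairs into $r$ *regions* of $q$ consecutive pairs. Orient each pair independently at random.

For $j\in[q+2]$, a *frame item* has cuts at the unit boundaries whose index is $j$ modulo $q+2$. There are fewer than $r(q+2)$ units, so it has at most $r$ cuts.

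There are also $gq$ *search items*. Independently in each region, assign them uniformly at random to the pairs, $g$ items per pair. For each pair, choose one of its $g$ items uniformly as its *splitter*. A search item has one cut in each region. The cut lies inside its pair if it is that pair's splitter, and directly after its pair otherwise. A cut after the last user is ignored.

All other items are constant. A user's answer is one plus the number of preceding cuts, so at most $k$ options are used, in the stated order.

*Rigidity.* Each unit, and each union of two consecutive units, is an intersection of two frame blocks. So the order of the units is forced up to reversal. Some block of a pair's splitter contains exactly one member of that pair, together with an adjacent pair of the same region. This forces the orientation.

*A stronger oracle.* A *slot* consists of a region and a search item. There are $s=rgq\ge(k-1)n/4$ slots, and all entries outside them are fixed. A query *hits* its slot if the user belongs to the slot's pair. We tell the algorithm whether the user is before, after, or in that pair. On a hit, we also reveal whether the item is the splitter, and if so, the orientation. There are five possible replies, and each determines the entry.

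*Many hits are necessary.* If a splitter is never hit, the orientation of its pair remains uniform given all replies. The output is then valid with probability at most $1/2$. Hence all splitters are hit with probability at least $1/3$.

We may defer the choice of splitters. For each pair $a$, draw an independent uniform $V_a\in[g]$, and let the $V_a$-th distinct slot hit for that pair be its splitter. The sum of the $V_a$ has mean at least $s/2$ and variance at most $rqg^2/12$. By Chebyshev's inequality, it is below $s/4$ with probability at most $4/(3rq)\le1/12$. So at least $H=\lceil s/4\rceil$ slots are hit with probability at least $1/4$.

*Hits are expensive.* Within one region, $j$ given slots receive prescribed pairs with probability at most
$$g^j\frac{(gq-j)!}{(gq)!}\le\Big(\frac eq\Big)^j .$$
Here we used $b!/(b-j)!\ge(b!)^{j/b}\ge(b/e)^j$.

For fixed coins, the first $\tau$ queries have at most $5^\tau$ transcripts. A transcript that hits $H$ slots prescribes their pairs. Hence the probability of hitting $H$ slots within $\tau$ queries is at most $5^\tau(e/q)^H$. This is at most $1/8$ for
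$$\tau=\Big\lfloor\frac{H\log(q/e)-3}{\log5}\Big\rfloor=\Omega\big(nk\log(m/k)\big).$$
So more than $\tau$ queries are made with probability at least $1/8$. ∎

**Proof of Theorem 2.** Use the same distribution, and fix a set of $\tau$ queries. Some pair receives at most $\tau/(rq)$ of them. Its splitter is uniform among the $gq$ search items, so it is hit with probability at most $\tau/(rq\cdot gq)$. All splitters must be hit with probability at least $1/3$. Therefore $\mathbb E\tau\ge rq\cdot gq/3\ge mn/48$.

The orientation of a pair affects only its two entries on its splitter. Under random observation, both are missing with probability $(1-p)^2$, independently over the pairs. Each such pair must be guessed. The success probability is thus at most
$$\big(1-(1-p)^2/2\big)^{rq}\le\exp(-(1-p)^2m/8).\qquad∎$$

**Proof of Theorem 3.** Let
$$d=\min\{k-3,\lfloor\log(m-1)\rfloor\}\ge2,\qquad r=\min\{k-1,\lfloor(m-1)/2^d\rfloor\}.$$
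Then $r2^d\ge\min\{(m-1)/2,\,(k-1)2^{k-3}\}$.

Form groups $G_1,\dots,G_r$, each consisting of the leaves of a complete binary tree of depth $d$. The remaining users form a nonempty last group $G_{r+1}$ with a fixed order. Define a matrix $M_0$ with three kinds of items.

- For each $u\in G_j$ with $j\le r$, one item has the following blocks: $\{u\}$, each of the $d$ subtrees hanging off the path to $u$, the union of the earlier groups, and the union of the later groups. These are at most $d+3\le k$ blocks.
- For each $u\in G_{r+1}$, one item has as blocks the users before $u$, the set $\{u\}$, and the users after $u$.
- The other $n-m$ items have the blocks $G_1,\dots,G_{r+1}$.

For $u\in G_j$ with $j\le r$, and an item $i$ of the third kind, obtain $M_{u,i}$ by giving $u$ the answer of $G_{j+1}$ on item $i$. All these matrices have distinct rows. They are consistent, because the tree of $G_j$ can be ordered with $u$ last. Both $G_j$ and $G_j\setminus\{u\}$ are blocks of $M_{u,i}$, so every valid order puts $u$ first or last in $G_j$.

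Fix the coins, let $\tau$ be the number of queries on $M_0$, and choose $(u,i)$ uniformly. Unless that entry is queried on $M_0$, the output on $M_{u,i}$ is the same as on $M_0$. This fixed output puts $u$ first or last in its group with probability $2/2^d\le1/2$. Averaging over the coins gives
$$\frac23\le\frac12+\frac{\mathbb E\tau}{(n-m)r2^d}.$$
Since $M_0$ belongs to the class, the cost is at least $nr2^d/12$. ∎

**Proof of Theorem 4.** Start with a fixed order. For each $j\le m/4$, swap positions $4j-2$ and $4j-1$ with probability $1/2$. For each adjacent pair of users, create an item that only they answer, with the same option. Also create a private item for each of the two end users. Place these $m+1$ items at distinct random indices, and leave the other items unanswered. The promise holds.

Fix $j$ and the coins. Reveal everything except the $j$-th swap and the indices of the two items that link the swapped pair to positions $4j-3$ and $4j$. Each of these indices is uniform among $n-m+1\ge n/2$ possibilities.

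Until the algorithm sees an answer to one of the two items, it follows a fixed sequence of queries toward a fixed output. That output is valid with probability at most $1/2$, so the algorithm sees such an answer with probability at least $1/6$. Each query of the sequence to one of the four users finds one with probability at most $2/n$. Hence these four users receive more than $n/24$ queries with probability at least $1/12$. Summing over $j$ proves the claim. ∎

### B. PQ-trees and Insert

**Proof of Lemma 1.** Reversing an interval $N$ of an order keeps another interval $X$ consecutive exactly when $X$ does not overlap $N$. Each set listed in the lemma is a reversible interval of some admitted order, so it is free.

Conversely, let $N$ be free. In an admitted order, gather $N$ at the position of one of its members, keeping the relative orders inside and outside $N$. The result is admitted, and so is the order obtained by then reversing $N$. Hence $N$ overlaps no set that is consecutive in all admitted orders.

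It follows that $N$ is a union of at least two children of the lowest node containing it. If this is a Q-node other than $N$, then the union of two consecutive children, one inside $N$ and one outside, overlaps $N$. This is impossible. ∎

**Proof of Lemma 2.** An exposed user comes first in some valid order of the submatrix on its block. So it suffices to show that at most $2^{k-1}$ users can come first in a consistent matrix with distinct rows.

Consider the PQ-tree of its blocks. For a node or leaf $N$, let $j(N)$ be the largest number of answers that one item takes on $N$. We show by induction that at most $2^{j(N)-1}$ users can come first in $N$. This is clear for leaves.

Let $d$ be the number of children of a node $N$ that can come first. These are all children of a P-node, or two children of a Q-node. We claim that $j(N)\ge j(C)+d-1$ for every child $C$. Since the rows are distinct, some item attains $j(C)$ on $C$ and is not constant on $N$. Its blocks that meet $N$ are proper subsets of $N$.

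- Let $N$ be a Q-node. If $C$ is a leaf, the claim says $j(N)\ge2$. Otherwise, all blocks meeting $C$ lie inside $C$, and there is another block in $N\setminus C$.
- Let $N$ be a P-node. A block meeting two children would contain both and miss a third. It would then overlap a union of two children. So different children have disjoint sets of answers, which gives the claim.

At most $d\,2^{j(N)-d}\le2^{j(N)-1}$ users can therefore come first. ∎

**Proof of Theorem 5.** *Correctness.* The item in step 1 exists: take one that separates the two middle members of $K$ in the true order.

The *neighbors* of $x$ are the nearest members of $S$ on its two sides. We maintain two invariants. The set $K$ is nonempty, and if it has a member on one side of $x$, then it contains the neighbor on that side. A match preserves them because blocks are intervals. After a mismatch, every neighbor in $K$ differs from $x$ and is therefore exposed, so step 1 keeps it.

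An item that is never queried is constant on the final $K$. A neighbor in $K$ is not exposed on it, and so lies strictly inside its block in $S$. Thus $x$ belongs to that block too.

*Cost.* There are at most $\lceil\log m\rceil+\kappa$ matches per user. Now condition on the set $S^+$ of the first $t$ users. The last one, $x$, is uniform in $S^+$. Let $K_x$ be the final set when $x$ is last.

Each mismatch is an item on which $x$ differs from a neighbor in $K_x$. Summed over $x\in S^+$, there are at most $2nk$ mismatches.

Let $J_x$ be the hull of $K_x\cup\{x\}$ in $S^+$. We claim that each user $y$ lies in at most $2k-1$ of these intervals. Fix an item $i$ that separates $y$ from its successor $y'$ in $S^+$, and let $y\in J_x$ with $x$ to the right of $y$. Then $x$ is first in its block of $i$ within $S^+$. This is clear for $x=y'$. Otherwise, $K_x$ contains a user at or before $y$, as well as the left neighbor of $x$. So $i$ is not constant on $K_x$ and must have been a mismatch. There are at most $k-1$ such users $x$ on each side of $y$, which proves the claim.

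We can therefore partition $S^+$ into $2k-1$ classes, each with pairwise disjoint intervals $J_x$. For a class $X$, the sets $K_x$ with $x\in X$ are disjoint and avoid $X$. A member of $K_x$ that is exposed in $S^+\setminus\{x\}$ is also exposed in $S^+\setminus X$. By Lemma 2, step 3 costs at most $n\kappa$ in total over $X$.

The expected cost is thus at most
$$n+\sum_{t=2}^m\Big(\lceil\log m\rceil+\kappa+\frac{2nk+(2k-1)n\kappa}{t}\Big)=O(nk\kappa\log m),$$
where we used $m\le nk$. ∎

### C. Split

**Proof of Lemma 3.** Cells are intersections of blocks, hence intervals.

(a) The cells in which a given item is assigned partition $U$. Each receives the true answer of one of its members. If two of them receive the same answer, so do all of them in between.

(b) An item that is constant on $R(B)$ is constant on its hull.

(c) Fix a user $x$ in a cell $B$ with $A'\ne\emptyset$. Let $a$ and $b$ be the numbers of items in $A'$ with a cut in $B$ to the left and to the right of $x$. Then $1\le|A'|\le a+b$.

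Sort the $a$ items by the distance from $x$ to their nearest left cut. If the pivot is the $j$-th farthest, then at least $j$ of them have no left cut in the next cell of $x$. The same holds on the right. So the expected decrease of $a+b$ is at least
$$\frac{a^2+b^2}{2|A'|}\ge\frac{a+b}4 .$$
Initially $a+b\le2n$. A union bound over $x$ shows that some cell at depth $j$ draws a pivot with probability at most $2mn(3/4)^j$. This gives (c).

(d) If the pivot of $B$ is $p$, the samples of its children cost at most $\rho|A'|(c_p(B)+1)$ queries. The average over $p$ is
$$\rho\sum_{i\in A'}(c_i(B)+1)\le2\rho\,c(B).$$
The pivot itself costs $|B|$. Cells on one level are disjoint, so the expected total is at most $\rho n+(2\rho nk+m)\,\mathbb E D$. ∎

**Proof of Lemma 4.** Run Split with $\rho=\lceil2c_0\Lambda/\varepsilon\rceil$. If a cell contains $s>\rho$ members of $Y$, sample $\rho$ of them uniformly. In expectation, $2(s-\rho)/(\rho+1)\le2s/\rho$ of them lie outside the hull of the sample. In the other cells, sample all members of $Y$, or any one user if there are none.

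The values $s$ sum to at most $|Y|D$. By Lemma 3, the expected number of wrong rows in $Y$ is at most $2|Y|c_0\Lambda/\rho\le\varepsilon|Y|$, and the cost is as stated. ∎

### D. Straighten

**Proof of Lemma 5.** Assume $|B|\ge2$. The procedure keeps a private family on the ground set $B$, initially
$$\mathcal G=\{X\cap B:X\in\mathcal F\}\cup\{B\setminus X:X\in\mathcal F,\ X\not\subseteq B\}.$$
All these sets are intervals.

*Size of the tree.* Every $\mathcal G$-free set $N\ne B$ is $\mathcal F$-free. Indeed, suppose that $X\in\mathcal F$ overlaps $N$. Since $X\cap B$ does not, we have $X\cap B\subseteq N$ and $X\not\subseteq B$. But then $B\setminus X$ overlaps $N$. So every $\mathcal G$-free set other than $B$ meets $Z$, and this remains true as $\mathcal G$ grows.

If $w=0$, the tree of $\mathcal G$ has one node and at most two runs, which we return. Now let $w\ge1$, and let $h$ be the largest number of nodes on a root-to-leaf path. There are at most $w$ minimal nodes, hence at most $wh$ nodes. A P-node has at most one leaf child outside $Z$. A Q-node with $j$ non-leaf children has at most $j+1$ runs. So there are at most $3wh$ runs and $6wh$ loose users.

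Let $\mu$ be the largest size of a family of pairwise non-overlapping free sets. A Q-node contributes at most one set, and a P-node with $d$ children at most $d-1$. The same count gives $1\le\mu\le\min\{m,3wh\}$.

A node overlaps no free set. So if $t$ nodes cease to be free, then $\mu$ drops by at least $t$: adding these nodes to a family for the new $\mathcal G$ gives a family for the old one.

*The procedure.* While $h\ge4$, perform the following iteration. Let $t=\lfloor h/4\rfloor\ge h/8$, and take nodes $N_1\subsetneq\dots\subsetneq N_h=B$. Runs and loose users refer to the tree at the start of the iteration. To *scan* an item, query it on all loose users, give every other user the answer of the first user of its run, and add the resulting answer classes to $\mathcal G$.

1. Request the rows of loose users $z\in N_1$ and $y\in N_{2t+1}\setminus N_{2t}$. Scan the items on which they differ, one at a time. End the iteration as soon as $t$ of the sets $N_j$ are no longer free.
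2. Otherwise, one of $N_1,\dots,N_t$ is still free. It is consecutive in all admitted orders, so it is still a node. Let $N$ be a minimal node of the current tree inside it. Request the rows of the users who can be an end of $N$. There are at most $w+1$, and all are loose. If some item on which $z$ and $y$ agree is not constant on these users, scan it and end the iteration.
3. Otherwise, add $B\setminus N$ to $\mathcal G$.

If a scan contradicts a supplied row, or $\mathcal G$ admits no order, stop and return $B$ as one arbitrary sequence. When $h\le3$, return the runs, of which there are at most $9w$.

*Proof of (a).* In step 2, the class containing $z$ and $y$ misses a member of $N$. So it overlaps each of $N_{t+1},\dots,N_{2t}$. In step 3, the set $B\setminus N$ overlaps the same nodes. Every completed iteration therefore lowers $\mu$ by at least $t\ge\mu/(24w)$. Since $h\ge4$ implies $\mu\ge4$, at most $24w\ln m$ iterations are started. Each requests at most two batches.

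Consider an item $i$ scanned in step 1. None of its classes contains any of the $2t$ nodes $N_{2t+1},\dots,N_{4t}$, since these contain both $z$ and $y$. Those that no class overlaps are therefore nested unions of at least two classes, and there are at most $c_i(B)$ of them. If $c_i(B)\le t$, the iteration ends.

So every scan of step 1 except the last has $c_i(B)>h/8$ and costs at most $6wh\le48w\,c_i(B)$. One iteration thus makes at most $48w\,c(B)+2|B|$ queries.

*Proof of (b).* We show that $\mathcal G$ contains only intervals. A scan partitions $B$ into intervals and gives each the answer of one of its members. As in Lemma 3(a), its classes are intervals.

In step 3, $N$ is an interval whose two ends were requested. Suppose it contains neither end of $B$. By rigidity, reversing $N$ does not give a valid order, so some block overlaps $N$. This block contains one end $u$ of $N$ and its outside neighbor $v\in B$, and misses the other end $u'$.

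Its item separates $u$ from $u'$. Since step 2 scanned nothing, the item also separates $z$ from $y$ and was scanned in step 1. The users $u,u',v$ are loose, because $N$ was already free at the start of the iteration. So a class of that scan overlaps $N$, a contradiction. Hence $N$ contains an end of $B$, and $B\setminus N$ is an interval.

The true order is therefore always admitted, and the returned runs are as claimed. ∎

### E. The algorithm for rigid matrices

**Proof of Theorem 6.** *Correctness.* By Lemma 3(a), $\mathcal F$ contains only intervals, whatever errors occur in a round. If Straighten receives correct rows on an interval, then the sample of every cell inside it contains both ends of that cell. In the final call this holds for all cells, so $\hat M=M$ by Lemma 3(b).

*Errors in one round.* Call the following intervals *bad*: the at most two parts of each big cell outside the hull of its sample, and each small root that received a wrong row. Every wrong row of $\hat M$ lies in a bad interval. Define
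$$W=\sum_{I\text{ bad}}\big(|Z\cap I|+2\big).$$

A big cell with $s>L$ pins contributes at most $2s/L+4\le6s/L$ in expectation. All big cells together contribute at most $6|Z|c_0\Lambda/L\le|Z|/16$.

The small roots request at most $48(L+1)|Z|\ln m$ rows in total. By Lemma 4, the expected number of wrong ones is at most $\varepsilon$ times this bound. Each adds at most $L+2$ to $W$, so the small roots also contribute at most $|Z|/16$. Hence $\mathbb EW\le|Z|/8$.

*Progress.* Let $Z'$ be the pin set after the round. We show that $|Z'|\le2W+4$.

Consider the gaps between adjacent users, together with the two outer ends of the order. Call a gap *bad* if it is an outer end or borders a user in a bad interval. Every interval $N$ that is free after the round has a bad boundary gap. Otherwise, rigidity gives a block that contains an end of $N$ and its outside neighbor but misses the other end. These three rows are correct in $\hat M$, so a block of $\hat M$ overlaps $N$.

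In particular, every Q-node of the new tree has a bad boundary gap. For a P-node, list the boundary gaps of its children in the true order. Any two non-consecutive gaps in this list enclose a free interval, so one of them is bad. Hence at most one child has no bad boundary gap.

We obtain at least $|Z'|/2$ disjoint intervals with a bad boundary gap. Each is a Q-node with only leaf children, or a single new pin below a P-node. Each also contains an old pin. The Q-nodes do because they were free before the round. A single pin forms a free pair with a sibling leaf. That pair was free before the round, so by Lemma 1 both its members were pins.

At most two of these intervals touch an outer end. Every other one meets or is adjacent to a bad interval $I$. At most $|Z\cap I|$ of them lie inside $I$, and at most two more contain a user just outside $I$. Thus $|Z'|/2\le W+2$, and
$$\mathbb E|Z'|\le|Z|/4+4\le|Z|/2 .$$
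The probability of more than $j$ rounds is therefore at most $m2^{-j}$. So the expected number of rounds is $O(\log m)$.

*Cost.* Conditional on the past, one round has three expected costs.

- Its own call to Split uses $O(nk\Lambda^2)$ queries.
- Straighten makes $O(nk\Lambda^3)$ direct queries, since the small roots are disjoint and $m\le nk$.
- There are $O(\Lambda^2)$ calls to Lemma 4, each with $O(nk\Lambda^2/\varepsilon)=O(nk\Lambda^5)$ queries.

A round thus costs $O(nk\Lambda^7)$, and the final step costs $O(nk\Lambda^3)$. The expected total is $O(nk\Lambda^8)$. ∎
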